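# A Sharp Spectral Threshold for Spatial Variable Selection via the Soft-Thresholded Gaussian Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which covariance kernels allow a soft-thresholded Gaussian process to find where a coefficient function vanishes. Consider the spectral densities $\exp\{-b(1+|k|^2)^{a/2}\}$ with $0<a<1$, whose kernels are infinitely differentiable but not analytic. In the white noise form of scalar-on-image regression, and in every dimension, the posterior recovers the support of every coefficient function if and only if $a<1/2$. The positive result needs no smoothness of the truth and also covers Matérn kernels with $\nu>d/2$. For $a\ge1/2$ there are continuously differentiable truths for which, along a subsequence, the posterior puts false clusters in every ball of the null region, although it remains consistent for estimation.

## 1 Introduction

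Kang, Reich and Staicu (2016) introduced the soft-thresholded Gaussian process as a prior for sparse, continuous coefficient images. A location is selected when a latent Gaussian field leaves a band $[-\lambda,\lambda]$. Whether the posterior selects correctly is a delicate question for three reasons: 1) a false cluster can be arbitrarily low, so consistent estimation does not exclude it; 2) the data say almost nothing about the latent field inside the band; and 3) the prior transmits the strain of fitting the active region into the null region.

Theorem 3 of that paper states that the sign of the coefficient function is correct at all locations with posterior probability tending to one. This cannot hold literally. Exact agreement forces the latent field to equal $\pm\lambda$ at a given boundary point of the active region, which has probability zero under the prior and hence under the posterior. The attainable goal is to have no false cluster at any fixed distance from the true support.

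Related thresholded priors have been studied by Shi and Kang (2015), Li, Li and Kang (preprint) and Wu, Wu and Kang (2025). To our knowledge, this literature does not identify any limit on how smooth the kernel may be. Jiang and Tokdar (2021) prove consistent selection of input coordinates, which is a different problem. In Gaussian process prediction, the known dividing line in our family of kernels is analyticity, at $a=1$ (Vazquez and Bect, 2010; Karvonen and Oates, 2026). Karvonen and Oates call kernels of the type $0<a<1$ *Gevrey kernels*, and offer them as infinitely smooth kernels that avoid the defects of analytic ones.

We show that for spatial variable selection the dividing line is $a=1/2$. Below it, the latent field forgets the active region within any fixed distance, whatever the truth does there. From $a=1/2$ on, the strain can cross the null region as a wave that bounces between the two thresholds and breaks through them.

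Several classical ideas enter the proofs. The positive result uses Caccioppoli's test function and the complex frequency shift of Combes and Thomas (1973). It handles the noise by a comparison inequality in the spirit of Kahane (1985). The negative result combines Chebyshev's alternation argument with an exponentially accurate phase construction in the spirit of Neishtadt (1984).

## 2 Model

### 2.1 Scalar-on-image regression

With $p$ pixels and an orthogonal design, the regression of Kang et al. (2016) has sufficient statistics $\beta(x_j)+\sigma(p/n)^{1/2}\xi_j$, where the $\xi_j$ are independent standard normal variables. We use the continuum form of this model on the torus $\mathcal B=(\mathbb R/2\pi\mathbb Z)^d$:
$$Y(\psi)=\langle\beta_0,\psi\rangle+n^{-1/2}W(\psi),\qquad \psi\in L^2(\mathcal B), \tag{1}$$
where $W$ is Gaussian white noise. The likelihood ratio of $\beta$ against the truth $\beta_0$ is
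$$L(\beta)=\exp\{\sqrt n\,W(\beta-\beta_0)-n\|\beta-\beta_0\|^2/2\}.$$

### 2.2 Soft-thresholded Gaussian Processes

Fix $\lambda>0$ and put $g(t)=\operatorname{sgn}(t)(|t|-\lambda)_+$. Under the prior $\Pi$, we have $\beta=g(f)$, where $f$ is a centered stationary Gaussian process with covariance operator $P^{-1}$. The precision operator $P$ is the Fourier multiplier $e^{w(k)}$, $k\in\mathbb Z^d$. Our examples are
$$w(k)=b(1+|k|^2)^{a/2},\qquad b>0,\quad 0<a<1, \tag{2}$$
and the Matérn kernels, $w(k)=(\nu+d/2)\log(1+|k|^2)$. The posterior is $\Pi_n(df)=Z^{-1}L(g(f))\,\Pi(df)$, where $Z$ is the normalizing constant.

## 3 Theoretical Properties

Estimation is consistent for all our kernels (Lemma 1). We then show that shrinking the latent field in the null region costs essentially no likelihood (Lemma 2). When $a<1/2$, this combines with a local energy inequality (Lemma 3) to give equicontinuity (Lemma 4) and selection consistency (Theorem 1). When $a\ge1/2$, we construct the bouncing wave (Lemma 5), excite it by a small change of the truth (Lemma 6), and deduce that selection fails (Theorem 2).

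### 3.1 Notations and Definitions

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathcal B)$, $\hat f(k)$ for the coefficient of $e^{ik\cdot x}$, and $D=-i\nabla$. The reproducing kernel norm is $\|v\|_{\mathbb H}^2=\langle v,Pv\rangle$. Expectation under the truth is $\mathbb E$ or $\mathbb E_{\beta_0}$. Positive constants $c,C$ may change from line to line. For $Pv\in L^2$, the Cameron–Martin formula reads
$$\int F(f)\,d\Pi=\int F(f-v)\exp\{\langle f,Pv\rangle-\|v\|_{\mathbb H}^2/2\}\,d\Pi. \tag{3}$$

Fix $\varsigma\in(1,1/a)$, taking $\varsigma=2$ when $a<1/2$. Let $\mathcal G$ be the Gevrey class of real functions with $\|\partial^\alpha\zeta\|_\infty\le C^{|\alpha|+1}|\alpha|^{\varsigma|\alpha|}$ for some $C$ and all $\alpha$. It contains cutoff functions and mollifiers. Its members satisfy $|\hat\zeta(k)|\le C\exp(-c|k|^{1/\varsigma})$, so $P\zeta$ is bounded.

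**Definition 1.** The *null region* $\mathcal N$ is the largest open set on which $\beta_0=0$ almost everywhere. The posterior *selects consistently* at $\beta_0$ if
$$\mathbb E_{\beta_0}\Pi_n(\beta\equiv0\text{ on }K)\to1\qquad\text{for every compact }K\subset\mathcal N.$$

### 3.2 Conditions for Theoretical Results

**Condition 1.** We have $w(k)=\Omega(1+|k|^2)$, where $\Omega$ is holomorphic on $\mathbb C\setminus(-\infty,0]$ and nonnegative on $[1,\infty)$. For some $a,\upsilon\in(0,1/2)$:

- (1.1) $\operatorname{Re}\Omega(z)\le C(1+|z|)^{a/2}$ for all $z$, and $|\Omega'(z)|\le C|z|^{a/2-1}$ for $|z|\ge1$;
- (1.2) $\sum_k e^{-\upsilon w(k)}<\infty$.

This holds for (2) with $a<1/2$. It also holds for Matérn kernels with $\nu>d/2$, which include all Matérn kernels allowed by Condition 5 of Kang et al. (2016). By (1.2), the Fourier series of $f$ converges absolutely almost surely.

**Condition 2.** The function $w$ is given by (2) with $1/2\le a<1$.

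### 3.3 Posterior Consistency

**Lemma 1.** (Contraction) *Let the truth $\beta_n$ depend on $n$. Suppose that $n\epsilon_n^2\to\infty$ and that some $h_n$ satisfies*
$$\|g(h_n)-\beta_n\|\le\epsilon_n,\qquad \|h_n\|_{\mathbb H}^2-\log\Pi(\|f\|<\epsilon_n)\le n\epsilon_n^2.$$
*Then $\mathbb E_{\beta_n}\Pi_n(\|\beta-\beta_n\|>C\epsilon_n)\to0$ for a universal constant $C$.*

This is standard. Theorem 2.1 of van der Vaart and van Zanten (2008) gives entropy and prior mass bounds for $f$. They pass to $g(f)$ because $g$ is 1-Lipschitz, and the testing argument of Ghosal and van der Vaart (2007) for white noise then applies.

Every $\beta_0\in L^2$ equals $g(\beta_0+\lambda\operatorname{sgn}\beta_0)$. Approximating the argument by a trigonometric polynomial and taking $\epsilon_n$ constant shows that the posterior is $L^2$-consistent at every $\beta_0$, under either condition. For $\beta_0\ne0$, Definition 1 is therefore equivalent to convergence of the support of $\beta$ to that of $\beta_0$ in Hausdorff distance.

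### 3.4 Selection Consistency

Say that $v$ *shrinks* $f$ if $v\,g(f-v)\ge0$ everywhere.

**Lemma 2.** (Shrinkage) *Let $Pv\in L^2$ and $v\beta_0=0$. If $\Pi(A)>0$ and $v$ shrinks every $f\in A$, then*
$$\mathbb E\,\frac{\int_A L(g(f))\,d\Pi}{\int_A L(g(f-v))\,d\Pi}\le1. \tag{4}$$
*Consequently, for all $n$ and $t$,*
$$\mathbb E\,\Pi_n\big(v\text{ shrinks }f,\ \langle f,Pv\rangle-\|v\|_{\mathbb H}^2/2\ge t\big)\le e^{-t}. \tag{5}$$

*Proof.* Let $Z'$ be the denominator in (4), regarded as a function of the data, and fix $f\in A$. Change the mean of the data from $g(f-v)$ to $g(f)$, keeping the noise. For each $\tilde f\in A$, this multiplies $L(g(\tilde f-v))$ by
$$\exp\{n\langle g(f)-g(f-v),\ g(\tilde f-v)-\beta_0\rangle\}.$$
The first function in the inner product vanishes where $v=0$. Elsewhere $\beta_0=0$, and both functions are zero or have the sign of $v$. So $Z'$ does not decrease, and
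$$\mathbb E\frac{L(g(f))}{Z'}=\mathbb E_{g(f)}\frac1{Z'}\le\mathbb E_{g(f-v)}\frac1{Z'}=\mathbb E\frac{L(g(f-v))}{Z'}.$$
Integration over $A$ gives (4). If $A$ is the event in (5), then (3) gives $Z\ge e^tZ'$, and (5) follows. ∎

We will apply (5) with $v$ a localized and smoothed copy of $f$. Under Condition 1, fix $0<\rho<1-2\upsilon$, put $q=1+2/\rho$, and define the low-pass filters
$$T_s=(1+e^{-qs}P^q)^{-1}.$$

**Lemma 3.** (Local energy) *Under Condition 1 there are $\eta\in(0,1/4]$ and numbers $1\le B_s=e^{o(s)}$ with the following property. For large $s$ and every ball $S$, there is a function $0\le\psi\le1$, equal to one on $S$ and supported within distance $2s^{-\eta}$ of $S$, such that*
$$\|P(\psi y)\|\le B_s\|Py\|,\qquad \langle f,P(\psi T_sf)\rangle\ge B_s^{-1}\|\psi T_sf\|_{\mathbb H}^2-B_s\|f\|^2$$
*whenever $Py\in L^2$ and $f\in L^2$.*

Write $\omega_S(f,\delta)=\sup\{|f(x)-f(y)|:x,y\in S,\ |x-y|\le\delta\}$.

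**Lemma 4.** (Equicontinuity) *Assume Condition 1 and let $S\subset\mathcal N$ be a closed ball. For all $M,\varepsilon>0$ there is $\delta>0$ such that*
$$\sup_n\mathbb E\,\Pi_n\big(\|f\|\le M,\ \omega_S(f,\delta)>\varepsilon\big)\le\varepsilon.$$

Both lemmas are proved in Appendix 1.

**Theorem 1.** (Selection Consistency) *Under Condition 1, the posterior selects consistently at every $\beta_0\in L^2(\mathcal B)$.*

*Proof.* It suffices to treat a closed ball $K$ inside a larger concentric closed ball $S\subset\mathcal N$. Fix $\varepsilon>0$. Since $|f|\le|g(f)|+\lambda$, consistency and Lemma 4 give $M$ and a small $\delta$ such that
$$\mathcal R=\{\|f\|\le M,\ \omega_S(f,4\delta)\le\lambda\}$$
has expected posterior probability at least $1-\varepsilon-o(1)$. Cover $K$ by finitely many closed balls of radius $\delta$ whose doubles lie in $S$. Let $I$ be one of them, and take $\chi\in\mathcal G$ with $1_I\le\chi\le1_{2I}$. For an integer $J$, put
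$$A=\mathcal R\cap\{\lambda<\max_I f\le\lambda+\lambda/J\},\qquad v_i=\frac{i\lambda}{J}\chi,\qquad Z_i=\int_AL(g(f-v_i))\,d\Pi.$$

Every $f\in A$ is positive on $2I$, so $v_i$ shrinks it for $1\le i\le J$. The sets $A-v_i$ are disjoint, and the exponent in (3) is bounded on $A$ uniformly in $i$, $J$ and $n$. Hence $Z\ge c\sum_{i=1}^JZ_i$. If $\Pi(A)>0$, the inequality between arithmetic and harmonic means and (4) give
$$\mathbb E\,\Pi_n(A)\le C\,\mathbb E\frac{Z_0}{\sum_{i=1}^JZ_i}\le\frac C{J^2}\sum_{i=1}^J\mathbb E\frac{Z_0}{Z_i}\le\frac CJ.$$

If $\max_If>\lambda+\lambda/J$ and $\omega_S(f,\delta')\le\lambda/(2J)$, then $\|\beta-\beta_0\|$ is bounded below by a constant independent of $n$. By Lemma 4 and consistency, the expected posterior probability of $\max_If>\lambda+\lambda/J$ therefore tends to zero. Minima are treated symmetrically. Sum over the cover, and let $n\to\infty$, then $J\to\infty$, then $\varepsilon\to0$. ∎

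Theorem 1 allows the truth to be arbitrarily rougher than the prior. A poor fit in the active region still causes no false discoveries at a fixed distance from it.

### 3.5 False Clusters

Assume Condition 2. For a large integer $N$, put
$$Q=e^{w(Ne_1)},\qquad \ell=\partial_1w(Ne_1)\sim abN^{a-1}.$$

The following heuristic guides the construction. A field held inside the band is in equilibrium if $Pf$ has the sign opposite to $f$. Near frequency $N$, the operator $P$ resembles $Qe^{\ell(D_1-N)}$, which multiplies the chirp $\exp\{i(Nx_1+\pi x_1^2/\ell^2)\}$ by the negative function $-Qe^{2\pi x_1/\ell}$. The frequency of this chirp stays near $N$ over distances of order $N\ell^2\asymp N^{2a-1}$. Such distances are macroscopic exactly when $a\ge1/2$.

Let $\varepsilon>0$ be a sufficiently small constant depending only on $a,b,d$. Put $r=\pi$ if $a>1/2$, and $r=\min(\pi,\varepsilon b^2/5)$ if $a=1/2$. Then $r\le\varepsilon N\ell^2$ for large $N$. Let $\Sigma=\{x:|x_1|<r\}$. Below, the constants in $Q^{-c}$ and in $C\varepsilon$ depend only on $a,b,d$, and not on $\varepsilon$.

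**Lemma 5.** (Chirp) *For large $N$ there is a real polynomial $\theta(x_1)$, with $|\theta'|\le\kappa:=C\varepsilon N$ and $|\theta''|\le CN$ on $\Sigma$, that has the following properties. Write $\Theta=Nx_1+\theta$, and let $\zeta\in\mathcal G$ be any fixed function supported in $\Sigma$.*

*(i) For $j\in\mathbb Z$ and $|k|\ge|j|\kappa$, we have $|\widehat{\zeta e^{ij\theta}}(k)|\le C_\zeta\exp(-c_\zeta|k|^{1/\varsigma})$.*

*(ii) For large $N$ there is a trigonometric polynomial $V$, with frequencies $|k|\le\kappa$ and $\sum_k|\hat V(k)|\le Q^{C\varepsilon}$, such that uniformly*
$$P(\zeta e^{i\Theta})=Qe^{iNx_1}V+O(1).$$
*Off the support of $\zeta$ we have $|V|\le Q^{-c}$. In the interior of $\{\zeta=1\}$, the function $F=e^{-i\theta}V$ satisfies*
$$\operatorname{Re}F\le-Q^{-C\varepsilon},\qquad|\operatorname{Im}F|\le Q^{-c}.$$

**Lemma 6.** (Excitation) *Let $U\subset\Sigma$ be compact, and let $\beta_*\in\mathcal G$ be nonnegative and vanish near $U$. There are functions $\beta_N\ge\beta_*$ vanishing near $U$, with $\beta_N-\beta_*\to0$ in Lipschitz norm, such that for $n=\lceil Q^{1.1}\rceil$ and every ball $K\subset U$,*
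$$\mathbb E_{\beta_N}\Pi_n(\beta\equiv0\text{ on }K)\to0.$$

These lemmas are proved in Appendix 2. Let $\mathcal C_U$ be the complete metric space of nonnegative $C^1$ functions that vanish on $U$, with the $C^1$ distance.

**Theorem 2.** (False Clusters) *Assume Condition 2, and let $U\subset\Sigma$ be compact with nonempty interior. Every $\beta_0$ in a dense $G_\delta$ subset of $\mathcal C_U$ is strictly positive off $U$ and has a sequence $n_j\to\infty$ such that*
$$\mathbb E_{\beta_0}\Pi_{n_j}(\beta\equiv0\text{ on }K)\to0\qquad\text{for every ball }K\subset U.$$

*Proof.* Enumerate the balls in $U$ with rational center and radius as $K_1,K_2,\ldots$ Let $\mathcal O_m$ consist of the $\beta_0\in\mathcal C_U$ for which some $n\ge m$ satisfies
$$\max_{i\le m}\mathbb E_{\beta_0}\Pi_n(\beta\equiv0\text{ on }K_i)<1/m.$$
For fixed $n$, the law of the data is continuous in total variation as a function of $\beta_0\in L^2$. Thus $\mathcal O_m$ is open.

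A member of $\mathcal C_U$ has zero gradient on $U$. Cutting it off near $U$ and mollifying shows that the functions $\beta_*$ of Lemma 6 are dense in $\mathcal C_U$. Take $N$ large and mollify $\beta_N-\beta_*$ slightly. This produces a member of $\mathcal O_m$ close to $\beta_*$ in $C^1$, so $\mathcal O_m$ is dense.

Positivity on $\{\operatorname{dist}(x,U)\ge1/m\}$ is also an open and dense condition. Baire's theorem finishes the proof. ∎

Along $n_j$, the selected set converges in Hausdorff distance to the entire image, while $\|\beta-\beta_0\|\to0$. Theorems 1 and 2 together give the main result.

**Theorem 3.** (Sharp Threshold) *Let $w$ be given by (2), with any $d\ge1$ and $b,\lambda>0$. The following are equivalent: (a) $a<1/2$; (b) the posterior selects consistently at every $\beta_0\in L^2$; (c) it does so at every nonnegative $\beta_0\in C^1$.*

## 4 Discussions

Avoiding analytic kernels is not enough to make soft thresholding a reliable selection device. Among Gevrey kernels, the spectral density must decay more slowly than every $\exp(-b|k|^{1/2})$. Matérn kernels with $\nu>d/2$ are safe for every truth.

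Our results concern model (1) on a torus with fixed hyperparameters. Lemma 2 uses the orthogonality of distinct locations, so general image designs need a further argument. Theorem 2 gives failure along a subsequence for generic $C^1$ truths. We do not know whether these kernels can fail along the full sequence, or for a $C^\infty$ truth. At $a=1/2$ the construction covers null regions of a fixed positive width, and the exact reach of the false clusters is open.

## Appendix 1

### Proof of Lemma 3

Fix $m\ge1$. For $\mu\ge1$, let $A$ denote bounds of the form $\exp(C\mu^{a/(1-a)})$.

*Step 1: a symbol with positive real part.* We construct an even function $h$, holomorphic near the tube $\{k+i\tau:k\in\mathbb R^d,\ |\tau|_\infty\le\mu\}$, such that
$$\operatorname{Re}h\ge|h|/2>0\ \text{ on the tube},\qquad 0\le h-e^{mw}\le 4A\ \text{ on }\mathbb R^d. \tag{6}$$

Put $\Psi=e^{m\Omega}$ and $R=2d\mu^2$. Let $J_X(z)$ be the Cauchy integral of $\Psi$ over the boundary $\Gamma_X$ of the rectangle $[-R,X]\times[-X,X]$. For $\operatorname{Re}z>-R$, define $h_0(z)=J_X(z)$, with $X$ so large that $\Gamma_X$ surrounds $z$. By Cauchy's theorem, $h_0$ is well defined and holomorphic, and $h_0=\Psi+J_X$ outside $\Gamma_X$. It is real on the real axis.

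A point with $\operatorname{Re}z\ge-R/2$ is at distance at least $R/2$ from $\Gamma_R$ or from $\Gamma_{2R}$. For such points, (1.1) gives $|h_0|\le A$ when $|z|\le3R$, and $|h_0-\Psi|\le A$ otherwise.

On the tube, $z=1+(k+i\tau)\cdot(k+i\tau)$ has $\operatorname{Re}z>-R/2$. If $|k|\ge C\mu^{1/(1-a)}$, then (1.1) gives
$$|m\operatorname{Im}\Omega(z)|\le C'\mu|k|^{a-1}\le1,$$
so $\operatorname{Re}\Psi(z)\ge|\Psi(z)|/2$. For smaller $k$ we have $|h_0(z)|\le A$. Thus $h=h_0(z)+3A$ satisfies (6). Also $|h|\le A\exp(C|k|^a)$ on the tube.

*Step 2: a weighted inequality.* Let $\phi_0(x)=\prod_i\operatorname{sech}(2\mu x_i)$, and let $\phi$ be its periodization. For a real trigonometric polynomial $u$, put $y=\phi_0u$ on $\mathbb R^d$. The Fourier transform $\hat y$ is holomorphic and decays exponentially on the tube. We have
$$u=2^{-d}\sum_{\tau\in\{\pm\mu\}^d}e^{2\tau\cdot x}y.$$
A contour shift and Plancherel's theorem therefore give
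$$\langle h(D)u,\phi u\rangle=\int_{\mathbb R^d}u\,h(D)y=(4\pi)^{-d}\sum_{\tau\in\{\pm\mu\}^d}\int\operatorname{Re}h(k+i\tau)\,|\hat y(k+i\tau)|^2\,dk.$$

Let $\Xi=\sqrt h\,\hat y$. By Plancherel's theorem, $\int|\Xi(k+i\tau)|^2dk$ is convex in $\tau$, so it is largest at a corner of the cube. The submean inequality on polydiscs of radius $1/2$ bounds $\sum_{k\in\mathbb Z^d}|\Xi(k)|^2$ by a constant times this maximum. Since $\widehat{\phi u}(k)=(2\pi)^{-d}\hat y(k)$, (6) yields
$$\langle P^mu,\phi u\rangle\ge c\langle P^m(\phi u),\phi u\rangle-A\|u\|^2.$$

For $u=T_sf$ we have $Pf=Pu+e^{-qs}P^{q+1}u$. Using $m=1$ and $m=q+1$, we obtain
$$\langle f,P(\phi u)\rangle\ge c\|\phi u\|_{\mathbb H}^2-A\|f\|^2 \tag{7}$$
for every real trigonometric polynomial $f$.

*Step 3: compact support.* By (1.1), $|w(k+k')-w(k)|\le C_0|k'|^a$. The norms $\|\zeta\|_{[j]}=\sum_k|\hat\zeta(k)|e^{jC_0|k|^a}$ are submultiplicative. The Young and Cauchy–Schwarz inequalities give
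$$\|P(\zeta y)\|\le\|\zeta\|_{[1]}\|Py\|,\qquad\|\zeta\|_{[1]}^2\le C\|\zeta\|_\infty\|\zeta\|_{[4]}.$$
As $\|PT_sf\|\le e^s\|f\|$, inequality (7) extends by density to $f\in L^2$.

Because $a<1/2$, we can choose $\eta\le1/4$ with
$$(1+2\eta)\frac a{1-a}<1,\qquad\frac{\eta a}{1-2a}<1.$$
Set $\mu=s^{1+2\eta}$ and $\delta=s^{-\eta}$, so that $A=e^{o(s)}$. Let $0\le\chi\le1$ be a dilate of a fixed Gevrey bump, equal to one on $|x|\le\delta/2$ and supported in $|x|\le\delta$. Then
$$|\hat\phi(k)|\le Ce^{-c|k|/\mu},\qquad|\hat\chi(k)|\le Ce^{-c\sqrt{\delta|k|}}.$$
By the choice of $\eta$, both $\|\phi\|_{[4]}$ and $\|\chi\|_{[4]}$ are at most $e^{o(s)}$. Moreover $\|(1-\chi)\phi\|_\infty\le C\exp(-s^{1+\eta})$, whence $\|(1-\chi)\phi\|_{[1]}\le e^{-s}$ for large $s$. So (7) holds, with other constants, for $\chi\phi$ and all its translates.

Let $S'$ be the $\delta$-neighborhood of $S$, and put $\psi=(\chi\phi)*1_{S'}/\int\chi\phi$. This function has the required support and values. It is an average of translates of $\chi\phi$, multiplied by a number between $c$ and $C\mu^d$. Averaging (7) and using the convexity of $\|\cdot\|_{\mathbb H}^2$ proves the lemma. ∎

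### Proof of Lemma 4

Let $s_j=(1+\rho)^j$ and $u_j=T_{s_j}f$. The numbers $s_j^{-\eta}$ are summable. For large $j$ we can therefore choose concentric balls $S\subset S_{j-1}\subset S_j\subset\mathcal N$ whose radii differ by $3s_j^{-\eta}$.

Fix such a $j$, and write $s=s_j$, $s'=s_{j-1}$ and $u=u_j$. Apply Lemma 3 to the $s^{-\eta}$-neighborhood of $S_{j-1}$. The resulting $\psi$ is supported in $S_j$. Throughout, $\|f\|\le M$.

*Step 1: energy at one scale.* By (1.2), the trigonometric polynomials with frequencies in $\{w\le(1+\rho)s\}$ form a space of dimension at most $Ce^{\upsilon(1+\rho)s}$, and $\upsilon(1+\rho)<1/2$. Its ball of radius $M$ thus has an $e^{-3s}$-net of logarithmic cardinality $o(e^{s/2})$. On the other frequencies, the symbol of $PT_s$ is at most $e^{-s}$. So some net point $u'$ satisfies $\|P(u-u')\|\le Ce^{-s}$, and hence $\|u-u'\|_\infty\le Ce^{-s}$.

Apply (5) with $t=e^{s/2}$ and $v=\psi u'/(2B_s)$ for every net point $u'$. The union $\mathcal F_j$ of the exceptional events has expected posterior probability at most $\exp(-e^{s/2}/2)$.

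Suppose that $f\notin\mathcal F_j$ and $|f-u|\le\lambda/2$ on $S_j$. For the nearby net point we have $|f-u'|\le\lambda$ on $S_j$, so the corresponding $v$ shrinks $f$. Lemma 3 gives
$$e^{s/2}>\langle f,Pv\rangle-\|v\|_{\mathbb H}^2/2\ge\frac{\|\psi u\|_{\mathbb H}^2}{4B_s^2}-C.$$
Therefore $\|\psi u\|_{\mathbb H}^2\le e^{s/2+o(s)}$.

*Step 2: passing to the next scale.* Under the same assumptions we claim that
$$\sup_{S_{j-1}}|u_j-u_{j-1}|\le C/s_j. \tag{8}$$
We have $u_j-u_{j-1}=(1-e^{-q(s-s')})(1-T_{s'})u$. Split $u$ into $\psi u$ and $(1-\psi)u$, and let $t(k)$ be the symbol of $T_{s'}$.

Since $(1-t)^2\le e^{(1-\upsilon)(w-s')}$, the Cauchy–Schwarz inequality and (1.2) give
$$\|(1-T_{s'})(\psi u)\|_\infty^2\le C\|\psi u\|_{\mathbb H}^2\,e^{-(1-\upsilon)s'}\le e^{-cs}.$$
Here we used $(1-\upsilon)/(1+\rho)>1/2$.

On $S_{j-1}$, the contribution of $(1-\psi)u$ is at most $M$ times the $L^2$ norm of the convolution kernel of $T_{s'}$ over $|x|\ge s^{-\eta}$. By (1.1), Cauchy's estimates and the chain rule,
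$$|\partial_i^mt(k)|\le C_m(1+|k|)^{-m/2}\min(1,e^{w(k)-s'}),\qquad m\geq1.$$
Take $m=2d+4$ and split at $|k|=s$. The $m$-th differences of $t$ then have $\ell^2$ norm at most $Cs^{(d-m)/2}$. Up to a constant, they are the Fourier coefficients of the kernel multiplied by $(e^{-ix_i}-1)^m$. The required norm is thus at most $Cs^{m\eta+(d-m)/2}\le C/s$. This proves (8).

*Step 3: descending through the scales.* We may assume $\varepsilon\le\lambda$. Choose $j_0$ so large that the bounds in (8) sum to at most $\varepsilon/4$ over $j>j_0$, and that $\bigcup_{j>j_0}\mathcal F_j$ has expected posterior probability at most $\varepsilon$. This choice does not depend on $n$.

Let $f$ lie outside that union, and put $d_j=\sup_{S_j}|f-u_j|$. Absolute convergence of the Fourier series gives $d_j\to0$. By (8), $d_j\le\lambda/2$ implies $d_{j-1}\le d_j+C/s_j$. Downward induction from arbitrarily large $j$ yields $d_{j_0}\le\varepsilon/4$. Finally, the family $\{T_{s_{j_0}}f:\|f\|\le M\}$ is equicontinuous, because the symbol is square summable. ∎

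## Appendix 2

### Proof of Lemma 5

*Step 1: a local symbol.* Put $\Lambda=N\ell\sim a\log Q$ and
$$p(\xi)=\exp\{w(Ne_1+\xi/\ell)-w(Ne_1)\}.$$
For complex $|\xi|\le c\Lambda$, this function is holomorphic and $\nabla\log p=e_1+O(|\xi|/\Lambda)$.

Let $M=\lfloor m\Lambda\rfloor$, where $m>0$ is a small constant. Then $\log p$ is 2-Lipschitz on $|\xi|\le M$. By Cauchy's estimates, the Taylor polynomial $p_M$ of degree $M$ satisfies
$$|p-p_M|\le e^{-2M}\ \text{ for }|\xi|\le M/100,\qquad|p_M(\xi)|\le e^{3M}(1+|\xi|/M)^M\ \text{ for all }\xi. \tag{9}$$
In Steps 2 and 3 we restrict $p$ and $p_M$ to the first coordinate axis.

*Step 2: action on a chirp.* Let $R=M/1600$ and $J=\lfloor\eta R\rfloor$, where $\eta$ is another small constant. Let $\mathcal K$ be the compact convex set of real polynomials $\phi$ of degree at most $2J$ with $|\phi|\le1$ on the complex disc $|y|\le R$. By Bernstein's inequalities, $|\phi|\le3/2$ and $|\phi'|\le3\eta$ on $|y|\le R+500$.

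Define $\gamma$ by $\gamma''=2\pi+\phi$ and $\gamma(0)=\gamma'(0)=0$, so that $|\gamma''|\le8$ on the larger disc. We claim that $m$ and $\eta$ can be fixed so that, for large $N$,
$$F_\phi:=e^{-i\gamma}p_M(D)e^{i\gamma}=-p(\gamma')\exp(-i\phi/2+e_\phi),\qquad|e_\phi|\le1/6\ \text{ on }|y|\le R. \tag{10}$$

Fix $y$ and put $\xi_0=\gamma'(y)$, so that $|\xi_0|\le M/200$. Write
$$H(z)=\frac{p_M(\xi_0+z)}{p(\xi_0)}=\sum_{j\le M}H_jz^j,\qquad G(t)=e^{i\{\gamma(y+t)-\gamma(y)-\xi_0t\}}.$$
Then
$$\frac{F_\phi(y)}{p(\xi_0)}=\sum_{j\le M}H_j(-i)^jG^{(j)}(0).$$
By (9), $|H(z)|\le2e^{2|z|}$ for $|z|\le M/200$. Cauchy's estimate on $|z|=j/200$ gives $j!|H_j|\le2\cdot203^j$. Also, $G$ is bounded by an absolute constant on $|t|\le500$. The terms of the sum are therefore at most $C2^{-j}$.

As $m\to0$ and $M\to\infty$, we have $H(z)\to e^z$ on the unit disc, uniformly in $y$ and $\phi$. Hence the sum is uniformly as close as we wish to
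$$G(-i)=\exp\{-i\gamma''(y)/2+O(\eta)\}=-\exp\{-i\phi(y)/2+O(\eta)\}.$$
This proves (10). As a principal logarithm, $e_\phi$ is holomorphic in $y$ and continuous in $\phi$.

*Step 3: correcting the phase.* The function $b_\phi(y)=\{e_\phi(y)-\overline{e_\phi(\bar y)}\}/i$ has real Taylor coefficients and is bounded by $1/3$. For real $y$, (10) gives $\arg(-F_\phi)=(b_\phi-\phi)/2$.

The de la Vallée Poussin mean of order $J$ has norm at most 3 on bounded holomorphic functions in the disc. It produces a polynomial of degree at most $2J$ and preserves the first $J$ Taylor coefficients. Applying it to $b_\phi$ defines a continuous map of $\mathcal K$ into itself, which has a fixed point by Brouwer's theorem. For this $\phi$, the function $b_\phi-\phi$ vanishes to order $J$ at zero. Schwarz's lemma gives
$$|\arg(-F_\phi(y))|\le2^{-J}\le Q^{-c}\qquad\text{for real }|y|\le R/2. \tag{11}$$

*Step 4: return to the torus.* Put $\theta(x_1)=\gamma(x_1/\ell)$. For complex $|z|\le2r$ we have $|z|/\ell\le2\varepsilon\Lambda\le R/2$. Hence $|\theta'(z)|\le16\varepsilon N$ and $|\theta''(z)|\le8/\ell^2\le CN$.

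Let $\kappa_j=16\varepsilon N|j|$. On a disc of radius $t\le r$ about a point of $[-r,r]$, we have $|e^{ij\theta}|\le e^{\kappa_jt}$. Cauchy's estimate with $t=\min(r,l/\kappa_j)$ and Leibniz's rule give
$$\|\partial_i^l(\zeta e^{ij\theta})\|_\infty\le C_\zeta(e\kappa_j+C_\zeta l^\varsigma)^l.$$
Take $\kappa=200\sqrt d\,\varepsilon N$. Integrating by parts $l=\lfloor c_\zeta|k|^{1/\varsigma}\rfloor$ times in the direction of the largest coordinate of $k$ proves (i).

For (ii), put $u=\zeta e^{i\theta}$ and
$$V=\sum_{|k|\le\kappa}p(\ell k)\hat u(k)e^{ik\cdot x}.$$
In this sum, $|\ell k|\le M/100$ and $|p(\ell k)|\le Q^{C\varepsilon}$. For $|k|>\kappa$, both $e^{w(Ne_1+k)}$ and $|p_M(\ell k)|$ are at most $\exp(C_\varepsilon|k|^a)$. By (i) and $1/\varsigma>a$, these frequencies contribute less than any power of $Q^{-1}$. This proves the formula for $P(\zeta e^{i\Theta})$ and, with (9), shows that
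$$V=p_M(\ell D)u+O(Q^{-c}).$$

The operator $p_M(\ell D)$ is local. So $V=O(Q^{-c})$ off the support of $\zeta$, and $F=F_\phi(x_1/\ell)+O(Q^{-c})$ in the interior of $\{\zeta=1\}$. There $|\gamma'|\le8\varepsilon\Lambda$, so (10) places $|F_\phi|$ between $Q^{-C\varepsilon}$ and $Q^{C\varepsilon}$. With (11), this proves (ii) for small $\varepsilon$. ∎

### Proof of Lemma 6

Powers of $N$ are $Q^{o(1)}$, and we absorb them without comment.

*Step 1: the truth.* Choose cutoffs $\chi_1,\ldots,\chi_4\in\mathcal G$ with values in $[0,1]$, supported in an open subset of $\Sigma$ on which $\beta_*=0$. We require that $\chi_1=1$ near $U$ and that $\chi_{i+1}=1$ near the support of $\chi_i$. Put
$$\delta=Q^{-1/\{20(d+2)\}},\qquad\varphi=\sqrt\delta\,(1-\chi_1)-\lambda\chi_3(1-\cos\Theta),\qquad f_N=\lambda+\beta_*+\varphi.$$
Then $f_N\ge-\lambda$, and $\beta_N:=g(f_N)=\beta_*+\varphi_+$ vanishes near $U$. Since $\varphi\le\sqrt\delta$ and $\|\nabla^2\varphi\|_\infty\le CN^2$, Taylor's formula gives $|\nabla\varphi|^2\le CN^2\sqrt\delta$ on $\{\varphi>0\}$. Thus $\varphi_+\to0$ in Lipschitz norm. By Lemma 5(i), $\|f_N\|_{\mathbb H}^2\le Q^{1+C\varepsilon}$.

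*Step 2: a likely event.* We have $\Pi(\|f\|<n^{-1/2})\ge\exp(-N^C)$. To see this, require the $O(N^d)$ coefficients with $w(k)\le3\log n$ to be at most $1/n$ in modulus, and apply Markov's inequality to the rest. Formula (3) and Jensen's inequality on the ball $\|f-f_N\|<n^{-1/2}$ then give
$$Z\ge\exp\{-\|f_N\|_{\mathbb H}^2/2-N^C-O_p(1)\}.$$
As $\mathbb EL(\beta)=1$, it follows that
$$\Pi(A)\le\exp(-\|f_N\|_{\mathbb H}^2/2-Q^{1/2})\quad\Longrightarrow\quad\mathbb E\,\Pi_n(A)\to0. \tag{12}$$

Let $\mathcal E$ be the event that
$$\|g(f)-\beta_N\|\le CQ^{-1/25},\qquad|\hat f(k)|^2\le n(1+|k|)e^{-w(k)}\ \text{ for all }k.$$
Lemma 1 applies to the first requirement. The second fails with prior probability at most $Ce^{-n}$, so (12) applies to it. Hence $\mathbb E\,\Pi_n(\mathcal E)\to1$.

Write $\Delta=f-f_N$. Since $(3/2)^a>1.22$, on $\mathcal E$ we have
$$\|\Delta\|\le C,\qquad\sum_{|k|\ge3N/2}|k||\hat\Delta(k)|\le Q^{-1/20}. \tag{13}$$
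So $g(f)-\beta_N$ is $CN^{1+d/2}$-Lipschitz. Interpolating with its $L^2$ bound gives
$$\|g(f)-g(f_N)\|_\infty\le N^CQ^{-2/\{25(d+2)\}}\le\delta. \tag{14}$$

*Step 3: $f_N$ nearly minimizes the norm.* We claim that
$$\langle\Delta,Pf_N\rangle\ge-Q^{1-c}\qquad\text{on }\mathcal E. \tag{15}$$
Apply Lemma 5(ii) with $\zeta=\chi_3$, and put
$$G_1=-\chi_2\operatorname{Re}F\ge0,\qquad G_2=(\chi_4-\chi_2)F,\qquad I_j(G)=\int G\Delta e^{ij\Theta}\,dx.$$
That lemma gives
$$\langle\Delta,Pf_N\rangle=\lambda Q\{-\operatorname{Re}I_1(G_1)+\operatorname{Re}I_1(G_2)+O(Q^{-c})\}. \tag{16}$$

Let $G$ be $G_1$ or $G_2$, and let $|j|\ge2$. The function $Ge^{ij\Theta}$ is a sum of at most two products of the form $e^{ijNx_1}\zeta e^{i(j\pm1)\theta}$ times $V$ or $\bar V$, with $\zeta\in\mathcal G$ fixed. By Lemma 5(i), its Fourier coefficients at $|k|<3|j|N/4$ are at most $Q^{C\varepsilon}\exp\{-c(|j|N)^{1/\varsigma}\}$. Using (13) for the other frequencies, we get
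$$\sum_{|j|\ge2}|I_j(G)|\le Q^{C\varepsilon}\delta. \tag{17}$$

On $\Sigma$ we have $N/2\le\Theta'\le2N$. Write $x=(x_1,x')$ and define
$$S_G(\alpha)=2\pi\sum_{x_1:\ \Theta(x_1)\in\alpha+2\pi\mathbb Z}\ \frac1{\Theta'(x_1)}\int(G\Delta)(x_1,x')\,dx'.$$
The total weight in this sum is bounded. A change of variables identifies its Fourier series:
$$S_G(\alpha)=\sum_jI_j(G)e^{-ij\alpha}.$$

On the support of $G_1$, we have $f_N\ge\lambda$ where $\cos\Theta=1$, and $f_N\le-\lambda+\sqrt\delta$ where $\cos\Theta=-1$. By (14), $\Delta\le\delta$ at the former points and $\Delta\ge-2\sqrt\delta$ at the latter. As $G_1\ge0$, (17) gives
$$4\operatorname{Re}I_1(G_1)\le S_{G_1}(0)-S_{G_1}(\pi)+2Q^{C\varepsilon}\delta\le Q^{C\varepsilon}\sqrt\delta.$$

On the support of $G_2$, we have $\chi_1=0$. Thus $f_N\ge\lambda+\sqrt\delta/2$ wherever $\Theta$ is within $c\delta^{1/4}$ of $2\pi\mathbb Z$. By (14), $|\Delta|\le\delta$ at these points. Together with (17), this shows that
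$$\Big|\sum_{|j|\le1}I_j(G_2)e^{-ij\alpha}\Big|\le Q^{C\varepsilon}\delta\qquad\text{for }|\alpha|\le c\delta^{1/4}.$$
Lagrange interpolation at $\alpha=0,\pm c\delta^{1/4}$ gives $|I_1(G_2)|\le Q^{C\varepsilon}\sqrt\delta$. Substituting both bounds in (16) proves (15) for small $\varepsilon$.

*Step 4: the posterior carries the wave into $K$.* Choose a nonzero $\zeta\in\mathcal G$ supported in $K$, with $0\le\zeta\le1$, and put $v=\zeta\cos\Theta$. By Lemma 5(i), $\int\zeta\cos^2\Theta\to\frac12\int\zeta$. Lemma 5 therefore gives
$$\|v\|_{\mathbb H}^2\le Q^{1+C\varepsilon},\qquad\langle f_N,Pv\rangle\le-2\sigma,\quad\text{where }\sigma=Q^{1-C\varepsilon}.$$

On $A_1=\mathcal E\cap\{\langle f,Pv\rangle\ge-\sigma\}$, we have both (15) and $\langle\Delta,Pv\rangle\ge\sigma$. Formula (3) and the Gaussian tail bound yield
$$\Pi(A_1)\le\exp\Big\{-\frac{\|f_N\|_{\mathbb H}^2}2+Q^{1-c}-\frac{\sigma^2}{2\|v\|_{\mathbb H}^2}\Big\}.$$
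The last fraction is at least $Q^{1-C\varepsilon}$. For small $\varepsilon$, (12) shows that $\mathbb E\,\Pi_n(A_1)\to0$.

*Step 5: the wave breaks the threshold.* It remains to exclude
$$A_2=\{|f|\le\lambda\text{ on }K,\ \langle f,Pv\rangle<-\sigma\}.$$
We may assume that $\Pi(A_2)>0$. Let $t=n^{-1/2}$. For $f\in A_2$, the function $b_f=g(f+tv)-g(f)$ is supported in $K$ and bounded by $t$, whereas $g(f)-\beta_N$ vanishes on $K$. Hence
$$L(g(f+tv))=L(g(f))\exp\{\sqrt n\,W(b_f)-n\|b_f\|^2/2\}.$$

Let $\bar b$ be the mean of $b_f$ under $\Pi_n(\cdot\mid A_2)$. It depends only on the noise outside $K$. So $\sqrt n\,W(\bar b)$ is conditionally a centered normal variable with bounded variance. Apply (3) with the shift $-tv$, and then Jensen's inequality. Since $t^2\|v\|_{\mathbb H}^2\le1$, we obtain
$$Z\ge\exp\{t\sigma+\sqrt n\,W(\bar b)-C\}\int_{A_2}L(g(f))\,d\Pi.$$
As $t\sigma\to\infty$, we conclude that $\mathbb E\,\Pi_n(A_2)\to0$. The event $\{\beta\equiv0\text{ on }K\}$ lies in $\mathcal E^c\cup A_1\cup A_2$, and the lemma follows. ∎
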